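# Apparent Symmetries and the Universality of Causal Graph Models

Claude

*Autonomous unpublished manuscript*

**Abstract.** Cotta, Bevilacqua, Ahmed and Ribeiro proved that causal models which generate a graph one pair at a time can produce every exchangeable graph distribution. Their identification results ask mechanisms to ignore node identifiers and the order of past events, and their estimators are graph embeddings. We ask how much universality survives these restrictions. With most-expressive embeddings all of it does, and even node embeddings suffice.

Within the Weisfeiler–Leman hierarchy, universality fails for models that grow node by node. For all $n$ and $k\ge2$ we construct an $n$-node graph that every such model of order $k$ reaches with probability at most $2^{-\lfloor n/k^C\rfloor}$, however it schedules the nodes. Universality therefore needs order $n^{\Omega(1)}$. The proof rests on graphs with no nontrivial automorphism in which every two nodes appear interchangeable up to polynomial order. For models that may add links in any sequence, we prove an exponential bound against message passing with the labeling trick.

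## 1 Introduction

In 1894 Pierre Curie stated the principle that an effect has every symmetry of its causes [2]. For a random mechanism, this means that two outcomes the mechanism cannot tell apart are equally likely. Usually nothing is lost this way: when a true symmetry relates the outcomes, it does not matter which one occurs.

The theory of causal link prediction of Cotta et al. [1] puts the same principle to work. Their structural causal models (SCMs) generate a graph one node pair at a time. One mechanism chooses the pair and another decides whether it is a link. These models produce every finitely exchangeable graph distribution [1, Thm. 1]. To identify the effect of a probe, the authors assume that the link mechanism ignores the order of past events, past non-links and node identifiers [1, Assumptions 2–4]. The outcome law then depends only on the orbit of the pair, and a graph embedding can learn it. Their universality proof, however, uses mechanisms that list the edges of a labeled graph. It leaves open whether the models that one can identify and fit are still universal.

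Our key observation is that Curie's principle also binds a mechanism to symmetries that are only *apparent*. Take a regular graph $Z$ with no symmetry, delete a node $v_0$, and ask a model to grow the rest. Whichever node $v$ comes last, the model faces $Z$ with two holes, at $v$ and at $v_0$. If its embedding cannot tell the holes apart, it fills the wrong one at least as often as the right one.

**Task setup.** A model starts with no links and must reach a target graph, or graph distribution, up to isomorphism. It may be designed for that target, change its mechanisms at every step and run for any length of time. Graphs are simple and unattributed, and links are permanent.

**Contributions.** We strengthen the universality theorem of [1] to invariant mechanisms built from node embeddings. We then prove lower bounds that limit its extension to graph neural networks (GNNs).

### A Family of Graph Growth Tasks

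Since a graph can be observed at any time, we impose the invariances at every step, with independent noise. We impose them on both mechanisms, because a pair selector that reads identifiers can simply list the target's links.

**Definition 1 (Pair model).** The model starts with $n$ isolated nodes. At step $t$, in the graph $G$, it adds the non-link $e$ with probability $q_t(G,e)$, and otherwise idles. Each $q_t$ is invariant under isomorphism.

In preferential attachment and in node-by-node neural generators [3], nodes arrive one at a time and link to older nodes. Such a model is also told which node is the newest.

**Definition 2 (Arrival model).** The state is a graph $G$ with a newest node $w$, initially a single node. At step $t$ the model makes one of three moves:

- it links $w$ to an older node $u$, with probability $q_t(G,w,u)$;
- it creates an isolated node, which becomes the newest, with probability $b_t(G,w)$;
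- it idles, with probability $p_t(G,w)$.

All three functions are invariant under isomorphism.

As in [1], identifiers are shuffled uniformly when the graph is observed.

**Challenges.** A lower bound faces three obstacles.

1. The model chooses its own route to the target, so it can avoid any particular ambiguous state.
2. The partial graph acts as memory, and each random link can break a symmetry.
3. Confusing two moves is harmless when they give isomorphic graphs.

**Outline of contributions.**

A. We construct asymmetric graphs in which every two nodes appear interchangeable up to polynomial order (Theorem 1).

B. We show that most-expressive structural node embeddings make both models universal (Theorem 2).

C. *Our main result is that universal arrival models need polynomial order (Theorem 3).*

D. We show that pair models based on message passing with the labeling trick are not universal (Theorem 4).

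## 2 Existing Graph Generation Literature

**Sequential generation.** Forward policies obtained by reversing a deletion process are the basis of GFlowNets [4]. Chen et al. [5] and Kim et al. [6] account for automorphisms in sequential generation. Theorem 2 uses this standard reversal, with a minimum-degree peeling related to that of Zhao et al. [7]. What it adds is that node orbits suffice.

**Limits of equivariant generators.** Zhao et al. [7] show that a true symmetry can block a prescribed transformation of one graph into another. Silva et al. [8] show that GFlowNets with message-passing policies miss some distributions on a prescribed state graph. In our bounds the target is a single graph and the model chooses the route. Theorem 3 also covers every fixed level of the Weisfeiler–Leman (WL) hierarchy.

**Graphs that look more symmetric than they are.** Our construction descends from that of Cai, Fürer and Immerman [9]. The multipedes of Gurevich and Shelah [10] use an overdetermined linear system to remove all true symmetries, an idea we borrow. Their apparent symmetries stay within small classes of nodes. Fuhlbrück et al. [11] give intransitive graphs that look vertex-transitive up to linear dimension, but these are unions of two vertex-transitive graphs. Rigid strongly regular graphs that are indistinguishable up to logarithmic dimension appear in [12]. Placing a linear code at each vertex goes back to Tanner [13], and gadgets with $k$-wise independent coordinates are used against WL in [14]. We know of no earlier construction, for unbounded order, that is asymmetric and has an apparent swap for *every* pair of nodes. Our lower bound needs both properties.

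## 3 Apparent Symmetries

We measure the power of an embedding with Hella's bijective game [15].

**Definition 3 (Order-$k$ equivalence).** Let $\bar u,\bar u'$ be node tuples of equal length in graphs $G,G'$ with equally many nodes. Corresponding entries carry permanent pebbles, and there are $k$ further pairs of movable pebbles. In each round Spoiler lifts a movable pair, Duplicator names a bijection $V(G)\to V(G')$, and Spoiler places the pair on a node and its image. We write $(G,\bar u)\equiv_k(G',\bar u')$ if Duplicator can forever keep the pebbled pairs a partial isomorphism.

This is equivalence in $k$-variable counting logic with the tuple named, or equivalently under $(k-1)$-dimensional WL with the tuple individualized [9, 15]. A GNN whose layers are tensor expressions in $k$ node indices gives equal outputs on equivalent inputs, at any depth and width [16].

**Definition 4 (Swappable nodes).** Let $v\ne v'$ be nodes of $Z$. Let $\bar u$ list the set $R$ consisting of $v$, $v'$ and all their neighbors. The two nodes are *$k$-swappable* if some permutation $\Phi$ of $R$ interchanges them and satisfies $(Z,\bar u)\equiv_k(Z,\Phi\bar u)$.

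The neighbors are included so that the apparent symmetry survives while a new node is only partly linked.

**Theorem 1 (Apparent symmetry without symmetry).** *There is a constant $C$ such that for every $k\ge2$ there is a regular, 3-connected graph $Z$ on at most $k^C$ nodes in which*

*i. the only automorphism is the identity, and*

*ii. every two distinct nodes are $k$-swappable.*

The proof is in Appendix B. On $Z$, most-expressive node embeddings separate all ordered pairs, while a pairwise embedding of order $k$ confuses every $(i,j)$ with $(j,i)$. The advantage of pairwise embeddings in [1, Thm. 3] can thus be reversed once their order is bounded.

## 4 Graph Embeddings for Universal Growth

The proofs for this section are in Appendix C.

### 4.1 Structural node embeddings are enough for universality

A most-expressive structural node embedding records the isomorphism type of $(G,i)$. Two such embeddings need not determine the orbit of the pair, which makes them biased for link prediction [1, Thm. 3]. A growth process, however, can use only pairs whose orbit they do determine.

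**Theorem 2 (Universality with node embeddings).** *Every exchangeable distribution on $n$-node graphs is the law, at a fixed time, of*

*i. a pair model in which $q_t(G,\{i,j\})$ depends only on $t$ and the isomorphism types of $(G,i)$ and $(G,j)$;*

*ii. an arrival model.*

The invariances therefore place no restriction on the law of one observed snapshot.

### 4.2 Arrival models need embeddings of polynomial order

**Definition 5 (Order of an arrival model).** An arrival model has *order $k$* if each $q_t$ depends only on the $\equiv_k$ class of $(G,w,u)$, and each $b_t$ and $p_t$ depends only on the class of $(G,w)$.

Normalizing scores of order $k$ over all moves, as a softmax does, gives a model of order at most $k+1$.

**Theorem 3 (A graph that cannot be grown).** *Let $C$ be as in Theorem 1. For all $n$ and $k\ge2$ there is an $n$-node graph $H$ such that every arrival model of order $k$ satisfies*
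$$P\big(G^{(t)}\cong H\text{ for some }t\big)\le 2^{-\lfloor n/k^C\rfloor}.$$

The bound also holds for mixtures of such models and for any rule that chooses the observation time. With $k=\lfloor n^{1/(2C)}\rfloor$ and $n$ large, it is at most $2^{-\lfloor\sqrt n\rfloor}$. One snapshot of $H$ is then enough to reject the whole class, with no probes and no knowledge of the history.

**Corollary 1.** *Let $k(n)$ be the least order at which arrival models approximate every exchangeable distribution on $n$-node graphs to total variation distance below $1/2$. For large $n$,*
$$n^{1/C}<k(n)\le n.$$

### 4.3 The labeling trick fails under every sequence of links

Pair models may leave many nodes unfinished at once, so they have more routes to a target. We say that a pair model uses *labeled message passing* if $q_t(G,\{i,j\})=q_t(G,\{i',j'\})$ whenever color refinement cannot distinguish $(G,i,j)$ from $(G,i',j')$. Here the two named nodes receive two distinct labels.

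This covers message passing with the labeling trick [17], including SEAL and Label-GCN applied to one pair at a time, both used in [1]. It also covers scores built from distances, common neighbors and walk counts.

**Theorem 4 (No sequence of links helps).** *For every $n$ there is an $n$-node graph $H$ of maximum degree at most 17 such that every pair model using labeled message passing satisfies*
$$P\big(G^{(t)}\cong H\text{ for some }t\big)\le 2^{-\lfloor n/546\rfloor}.$$

## 5 Conclusions

The invariances behind causal lifting preserve universality, even when mechanisms see only node orbits. Universality is lost when an embedding treats two moves as symmetric although they lead to different graphs. For growth by arrivals, we have shown that this can happen on every route to a target, up to polynomial order.

## A Notation and Background

We write $N(v)$ for the set of neighbors of $v$. We use three standard facts.

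**(F1)** Any $m$ vertices of a hypercube span at most $\frac m2\log_2m$ edges [18].

**(F2)** The Cartesian product of $d$ copies of $K_4$ has clique number 4 and automorphism group $S_4\wr S_d$. Since $S_4=\mathrm{AGL}_2(\mathbb F_2)$, its automorphisms are affine maps of $(\mathbb F_2^2)^d$.

**(F3)** There is a nonassociative semifield of order 16 [20]. Its projective plane has exactly one translation line and exactly one translation point (the dual notion), and they are incident [19]. Uniqueness holds because a finite plane with two translation lines is Desarguesian.

## B Proof of Theorem 1

### B.1 The construction

Let $d$ be large, and set
$$r=\lfloor d/10\rfloor,\qquad D=\lfloor d/200\rfloor,\qquad M=2^{D/2}.$$
Let $X=(\mathbb F_2^2)^d$, and let $S$ consist of the $3d$ elements with exactly one nonzero block. The set $S$ splits into $d$ *triples*, one per block, and each triple sums to zero. The *base graph* $B$ has vertex set $X$ and edges $\{x,x+s\}$ for $s\in S$. It is the graph in (F2).

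**Lemma 1.** *For large $d$ there are vectors $g_s\in\mathbb F_3^r$, $s\in S$, such that:*

*(a) any $2D$ of them are linearly independent;*

*(b) for every $a\ne0$, some triple has $\langle g_s,a\rangle\ne0$ for all three of its elements;*

*(c) for every $a\ne0$, more than half of the $s\in S$ have $\langle g_s,a\rangle\ne0$.*

*Proof.* Choose the vectors independently and uniformly. There are at most $\binom{3d}{2D}3^{2D}\le(900e)^{d/100}\le e^{0.08d}$ nontrivial linear combinations with at most $2D$ terms. Each vanishes with probability $3^{-r}\le3e^{-0.109d}$. Property (b) fails with probability at most $3^r(19/27)^d$. By Hoeffding's inequality, (c) fails with probability at most $3^re^{-d/6}$. All three failure probabilities tend to zero. ∎

Fix such vectors. By (b), they span $\mathbb F_3^r$. For $c:E(B)\to\mathbb F_3$, define a graph $Z_c$ on $X\times\mathbb F_3^r$. Each *fiber* $\{x\}\times\mathbb F_3^r$ is a clique, and the other links are
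$$(x,a)\sim(x+s,b)\iff\langle g_s,a+b\rangle=c(\{x,x+s\}),\qquad s\in S.$$

Every node has degree $3^r-1+3d\cdot3^{r-1}$. Adjacent fibers are joined by three node-disjoint complete bipartite graphs. Deleting two nodes leaves one of the three intact, so $Z_c$ is 3-connected.

### B.2 A random $c$ leaves no automorphism

**Lemma 2.** *For uniformly random $c$, the graph $Z_c$ has only the trivial automorphism, with probability tending to one as $d\to\infty$.*

*Proof.* Consider a clique that meets $j\ge2$ fibers. Then $j\le4$ by (F2). Its part in each fiber satisfies $j-1$ independent linear equations, so it has at most $j3^{r-j+1}<3^r$ nodes. The fibers are therefore exactly the maximum cliques. Every automorphism has the form
$$(x,a)\mapsto(\varphi x,\alpha_x(a)),\qquad\varphi\in\mathrm{Aut}(B).$$

Fix $x$ and $s$, and put $s'=\varphi x+\varphi(x+s)$. Two nodes over $x$ have the same neighbors over $x+s$ exactly when they have the same value of $\langle g_s,\cdot\rangle$. So $\alpha_x$ maps the level sets of $\langle g_s,\cdot\rangle$ to those of $\langle g_{s'},\cdot\rangle$. Every permutation of $\mathbb F_3$ is affine, and the $g_{s'}$ span. Hence
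$$\alpha_x(a)=L_xa+z(x),\qquad L_x^{\top}g_{s'}=\epsilon_{x,s}\,g_s,\qquad\epsilon_{x,s}\in\{\pm1\}.$$

Apply the automorphism to the links over $e=\{x,y\}$, where $y=x+s$. Letting $\langle g_s,a\rangle$ vary shows that $\epsilon_{x,s}=\epsilon_{y,s}=:\epsilon_e$ and
$$c(\varphi e)-\epsilon_ec(e)=\langle g_{s'},z(x)+z(y)\rangle.\tag{1}$$

*Case $\varphi\ne\mathrm{id}$.* Since $\varphi$ is affine, it moves at least $|X|/2$ vertices. A moved vertex lies on at most one edge fixed by $\varphi$. So $\varphi$ moves at least $|X|(3d-1)/4\ge d|X|/2$ edges.

Given $\varphi$, each $L_x$ is determined by the signs on a basis chosen among the $g_{s'}$. There are thus at most $6^{r|X|}$ candidates for $(L_x,z(x))_{x\in X}$, and this list does not depend on $c$. For a fixed candidate, (1) determines $c(\varphi e)$ from $c(e)$. On an orbit of $\ell\ge2$ edges it holds with probability at most $3^{-(\ell-1)}\le3^{-\ell/2}$, independently across orbits. This case therefore has probability at most
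$$24^d\,d!\;6^{d|X|/10}\;3^{-d|X|/4}\longrightarrow0.$$

*Case $\varphi=\mathrm{id}$.* Now every $g_s$ is an eigenvector of $L_x^\top$ with eigenvalue $\pm1$. If both signs occurred, a proper eigenspace would contain at least half of the $g_s$, contradicting (c). So $L_x=\pm I$. The sign is the same for all $x$, because signs agree across edges and $B$ is connected.

If the sign is $-1$, then (1) determines $c$ from $z$. This has probability at most $3^{r|X|-3d|X|/2}\to0$.

If the sign is $+1$, then $\langle g_s,z(x)+z(x+s)\rangle=0$ for all $x$ and $s$. For a character $\chi:X\to\{\pm1\}\subset\mathbb F_3$, put $\hat z(\chi)=\sum_x\chi(x)z(x)$. Then
$$(1+\chi(s))\,\langle g_s,\hat z(\chi)\rangle=0\quad\text{for all }s\in S.$$
The values of $\chi$ on a triple multiply to 1, so every triple contains an $s$ with $\chi(s)=1$. By (b), $\hat z(\chi)=0$. Since $|X|$ is invertible in $\mathbb F_3$, Fourier inversion gives $z=0$, and the automorphism is the identity. ∎

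### B.3 Small systems can always be solved

Fix any $h:E(B)\to\mathbb F_3$. A *solution on* $U\subseteq X$ is a map $z:U\to\mathbb F_3^r$ such that
$$\langle g_s,z(x)+z(x+s)\rangle=h(\{x,x+s\})$$
on every edge inside $U$.

We use a closure argument of a kind familiar from proof complexity [21]. Call $Q\subseteq X$ *closed* if every vertex outside $Q$ has at most $D$ neighbors in $Q$. The smallest closed set containing $P$, written $\mathrm{cl}(P)$, is obtained by repeatedly adding a vertex with more than $D$ neighbors in the current set. It is monotone in $P$.

**Lemma 3.** *(a) If $|P|\le M/2$, then $|\mathrm{cl}(P)|\le M$.*

*(b) If $Q$ is closed, $Q\subseteq U$ and $|U|\le M$, then every solution on $Q$ extends to $U$.*

*Proof.* Taking two elements from each triple gives a basis of $X$, and two such bases cover $S$. So two hypercubes cover the edges of $B$. By (F1), any $m\le M$ vertices span at most $m\log_2m\le mD/2$ edges.

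For (a), we may assume $P\ne\emptyset$. If $|P|$ vertices were added to $P$, the resulting $2|P|\le M$ vertices would span more than $D|P|$ edges. This contradicts the bound.

For (b), every nonempty subset of $U\setminus Q$ has average degree at most $D$. So we can order $U\setminus Q$ so that each vertex has at most $D$ earlier neighbors. Each also has at most $D$ neighbors in $Q$. Assign values in this order. At each vertex we must satisfy at most $2D$ equations with distinct indices $s$, and they are solvable by Lemma 1(a). ∎

### B.4 Every two nodes are swappable

Let $v=(x,a)$ and $v'=(y,b)$ be distinct, and let $k\le M/4$. We use maps of the form
$$\Phi_z(p,u)=(p+\tau,\ \epsilon u+z(p)),$$
and take $h(e)=c(e+\tau)-\epsilon c(e)$ in B.3. Suppose $z$ is a solution on $U$, and $e=\{p,p+s\}$ is an edge inside $U$. Then
$$\big\langle g_s,\epsilon(u+u')+z(p)+z(p+s)\big\rangle-c(e+\tau)=\epsilon\big(\langle g_s,u+u'\rangle-c(e)\big).$$
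So $\Phi_z$ is a partial isomorphism of $Z_c$ on the fibers over $U$. Choose the parameters as follows.

- If $x=y$, take $\tau=0$, $\epsilon=-1$ and $z(x)=a+b$.
- If $x\ne y$, take $\tau=x+y$, $\epsilon=1$, $z(x)=b-a$ and $z(y)=a-b$. If $\{x,y\}$ is an edge, translation by $\tau$ fixes it, so both sides of its equation are zero.

In both cases $z$ is a solution on the closed set $\{x,y\}$, and $\Phi_z$ interchanges $v$ and $v'$.

Let $P_0$ consist of $x$, $y$ and their base neighbors. For large $d$ we have $|P_0|\le6d+2\le M/4$. By Lemma 3, extend $z$ to a solution $z_0$ on $\mathrm{cl}(P_0)$. The map $\Phi_{z_0}$ interchanges $N(v)$ and $N(v')$. It therefore restricts to a permutation $\Phi$ of the set $R$ in Definition 4.

Duplicator maintains a solution $z$ on $\mathrm{cl}(P)$, where $P$ consists of $P_0$ and the base vertices under the movable pebbles in the first graph. This solution agrees with $z_0$ on $P_0$, and $\Phi_z$ matches all pebbled pairs.

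When Spoiler lifts a pair, she restricts $z$ to the closure of the remaining set $P'$. For each $p\in X$, Lemma 3 gives an extension $z_p$ to $\mathrm{cl}(P'\cup\{p\})$, since $|P'\cup\{p\}|\le M/2$. She names the bijection
$$(p,u)\mapsto(p+\tau,\ \epsilon u+z_p(p)).$$
If Spoiler chooses a node over $p$, she continues with $z_p$. The invariant is preserved, so she wins. Every bijection she names extends $\Phi$.

Finally, given $k\ge2$, take the least $d$ that is large enough for the arguments above and has $M/4\ge k$. Then $d=O(\log k)$, so $Z_c$ has $4^d3^r\le k^C$ nodes for an absolute constant $C$. Choosing $c$ by Lemma 2 proves Theorem 1. ∎

## C Graph Embeddings for Universal Growth

### C.1 Proof of Theorem 2

Take any random sequence of legal moves whose law is invariant under relabeling. Define a model by giving each move at step $t$ its conditional probability given the current state, and let it idle in states of probability zero. These probabilities are invariant under isomorphism. By induction on $t$, the model has the same law as the sequence at every single time. It remains to choose the sequence. Let $H$ be drawn from the target distribution.

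ii. Create the nodes of $H$ in uniformly random order. After each birth, add the links to older nodes in uniformly random order. Then idle until time $n+\binom n2$.

i. Starting from $H$, repeatedly choose a uniformly random node of minimum positive degree and delete a uniformly random link at it. Reverse this sequence, and then idle until time $\binom n2$.

Suppose $q_t(G,\{u,v\})>0$. Then one endpoint, say $u$, has the minimum positive degree $\delta$ in $G+uv$. Let $u'\ne v'$ lie in the $\mathrm{Aut}(G)$-orbits of $u$ and $v$ respectively. We claim that $\{u',v'\}$ lies in the orbit of $\{u,v\}$.

- If $\delta=1$, then $u$ and $u'$ are isolated in $G$. Take an automorphism sending $v$ to $v'$. Compose it with the transposition of $u'$ and the image of $u$, both of which are isolated and differ from $v'$.
- If $\delta\ge2$, then $u$ has degree $\delta-1$ in $G$, and only $v$ can share this degree. If $v$ does, then $\{u',v'\}=\{u,v\}$. Otherwise every automorphism fixes $u$, so one that sends $v$ to $v'$ works.

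Two pairs with the same node types are therefore isomorphic, or else both have probability zero. So $q_t$ is a function of the node types. ∎

### C.2 Proof of Theorem 3

Take $Z$ from Theorem 1, let $\Delta$ be its degree, and fix a node $v_0$. Put $F=Z-v_0$ and $m=\lfloor n/k^C\rfloor$. Let $H$ consist of $m$ disjoint copies of $F$ and enough isolated nodes to make $n$.

For $v\ne v_0$, we have $Z-v\not\cong F$. Indeed, the neighbors of the deleted node are exactly the nodes of degree $\Delta-1$. An isomorphism would therefore extend to an automorphism of $Z$ sending $v$ to $v_0$.

Modify the model to idle forever once it has as many nodes and as many links as $H$. It still has order $k$, since $\equiv_k$ preserves both numbers. It now suffices to bound $P(G^{(T)}\cong H)$ for each fixed $T$.

**A potential.** Call a graph *viable* if it is isomorphic to an induced subgraph of $H$. Set $\Psi(G)=2^j$ if $G$ is viable and has $j$ components isomorphic to $F$. Set $\Psi(G)=0$ if $G$ is not viable.

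The *epoch* of a node $w$ runs from its birth until the next birth or time $T$. Condition on the history up to the birth of $w$, and let $G$ be the graph on the older nodes. Write $G+A$ for the graph in which $w$ has neighborhood $A$. Let $\pi(A)$ be the probability that the epoch ends with this neighborhood.

Call $A$ *closing* if the component of $w$ in $G+A$ is isomorphic to $F$. If $G+A$ is viable then so is $G$, and every component not containing $w$ is a component of $G$. Hence $\Psi(G+A)\le2\Psi(G)$ for closing $A$, and $\Psi(G+A)\le\Psi(G)$ for all other $A$.

**Every closing set has its own decoy.** Let $A$ be closing. Since $Z$ is 3-connected, removing $w$ from its component leaves a single component $K$ of $G$. Choose an isomorphism of the component of $w$ with $F$. It identifies $w$ with some $v\ne v_0$, the graph $K$ with $Z-v_0-v$, and $A$ with $N(v)\setminus\{v_0\}$. Define the *decoy*
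$$A^*=N(v_0)\setminus\{v\}.$$

The component of $w$ in $G+A^*$ is isomorphic to $Z-v$. It has as many nodes as $F$ but is not isomorphic to $F$, so $\Psi(G+A^*)=0$. The map $A\mapsto A^*$ is injective, because the nonempty set $A^*$ determines $K$, and on $K$ we have
$$\mathbf 1_A+\mathbf 1_{A^*}=\Delta-\deg_K.$$

**The decoy is at least as likely.** Let $\Phi$ swap $v$ and $v_0$ as in Theorem 1, so that $\Phi(A)=A^*$. For all $A'\subseteq A$ and $u\in A$,
$$(G+A',w,u)\equiv_k(G+\Phi A',w,\Phi u).\tag{2}$$
To see this, let Duplicator play her strategy for $Z$ on $K$, and the identity elsewhere. Her bijections on $Z$ extend $\Phi$. They therefore preserve $K$ and map $A'$ onto $\Phi A'$, so adjacency to $w$ is preserved. Relations to $u$ are preserved because $u$ is permanently pebbled in the game on $Z$. The same strategy gives (2) with $u$ omitted.

Consider a sequence of moves for the epoch, including its idle steps and any final birth, that ends with neighborhood $A$. Replace each link to $u$ by a link to $\Phi u$. By (2), every move keeps its probability. This maps such sequences injectively to sequences that end with $A^*$. Hence $\pi(A^*)\ge\pi(A)$.

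**Conclusion.** Combining these facts,
$$\sum_A\pi(A)\Psi(G+A)\le\Psi(G)\Big(1+\sum_{A\text{ closing}}\big(\pi(A)-\pi(A^*)\big)\Big)\le\Psi(G).$$
So $\Psi$ is a supermartingale over the at most $T+1$ epochs, starting from 1. Since $\Psi(H)=2^m$, we get $P(G^{(T)}\cong H)\le2^{-m}$. ∎

### C.3 Proof of Corollary 1

If $2\le k\le n^{1/C}$, Theorem 3 puts every model of order $k$ at distance at least $1/2$ from the uniform law on the relabelings of $H$. For the upper bound, $\equiv_n$ is isomorphism on graphs with at most $n$ nodes. So the model of Theorem 2(ii) has order $n$. ∎

### C.4 Proof of Theorem 4

Let $Z$ now be the incidence graph of the plane in (F3). It is 17-regular, has girth 6 and has 546 nodes. Its automorphisms are collineations and correlations of the plane. By (F3), all of them fix the link $e_0$ between the translation point and the translation line.

Put $F=Z-e_0$. For a link $f\ne e_0$ we have $Z-f\not\cong F$, since an isomorphism would match the two nodes of degree 16 and so send $f$ to $e_0$. Moreover, $Z-e_0-f$ is connected. Each of its components has minimum degree at least 15 and girth at least 6, and hence at least $2(1+14+14^2)>273$ nodes.

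**Lemma 4.** *For every link $f\ne e_0$, color refinement on $Z-e_0-f$ cannot distinguish labeling the endpoints of $f$ from labeling those of $e_0$, in a suitable order.*

*Proof.* Any two flags of a projective plane lie in a common triangle. So $e_0$ and $f$ lie on a hexagon $(y_i)_{i\in\mathbb Z_6}$ of $Z$. Partition the nodes into these cells:

- the six singletons $\{y_i\}$;
- the six sets $N_i$ of the 15 neighbors of $y_i$ off the hexagon;
- the sets $R_0,R_1$ of the 225 remaining nodes on the side of $y_0$ and of $y_1$ respectively.

The plane axioms give the following neighbor counts. The node $y_i$ is adjacent to $y_{i\pm1}$ and to all of $N_i$. A node of $N_i$ is adjacent to $y_i$, to one node of $N_{i+3}$ and to 15 nodes of $R_{i\bmod2}$. A node of $R_j$ has one neighbor in each $N_i$ with $i\equiv j\pmod2$, and 14 neighbors in $R_{1-j}$.

Every symmetry of the hexagon permutes the cells and preserves their sizes and these counts. If $e_0=\{y_a,y_{a+1}\}$ and $f=\{y_b,y_{b+1}\}$, the reflection $\sigma:i\mapsto a+b+1-i$ interchanges the two links. So $\sigma$ still preserves the counts after both are deleted.

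Label the endpoints of $f$ in one copy of $Z-e_0-f$, and their images under $\sigma$ in another. By induction on the round, colors are constant on cells, and each cell in the first copy has the color of its image in the second. ∎

Let $H$ consist of $m=\lfloor n/546\rfloor$ copies of $F$ and enough isolated nodes to make $n$. Define $\Psi$ as in C.2, with "subgraph" in place of "induced subgraph". In a graph $G$, call a non-link $e$ *closing* if its component in $G+e$ is isomorphic to $F$. Adding a closing pair at most doubles $\Psi$, and no other move increases it.

Let $e$ be closing. Since $F$ minus any link is connected, $e$ lies within one component $K$ of $G$. Identify $K$ with $Z-e_0-f$ and $e$ with $f$, and let the decoy $e^*$ be the pair identified with $e_0$. It has three properties.

- We have $\Psi(G+e^*)=0$. The component $K+e^*\cong Z-f$ has as many nodes and links as $F$ but is not isomorphic to it.
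- The map $e\mapsto e^*$ is injective, because $e^*$ determines $K$ and $\mathbf 1_e+\mathbf 1_{e^*}=17-\deg_K$ on $K$.
- We have $q_t(G,e^*)=q_t(G,e)$, by Lemma 4.

As in C.2, $\Psi(G^{(t)})$ is a nonnegative supermartingale starting from 1. By the maximal inequality, it reaches $\Psi(H)=2^m$ with probability at most $2^{-m}$. ∎

## D Limitations and Possible Extensions

Our bound for higher orders concerns arrival models. For pair models we prove a bound only against labeled message passing, and we do not know whether some fixed higher order makes them universal. We have not optimized $C$, so the exponent in Corollary 1 remains open.

Both lower bounds assume permanent links and mechanisms without identifiers, birth times or random node features. Adding such features is a way around them, although distinct persistent features also remove the nontrivial orbits along which causal lifting transfers the outcome of a probe.
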